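\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\true}{\mathsf{true}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\flatorder}{C_\epsilon}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\imin}{imin}
\DeclareMathOperator{\imax}{imax}

\title{Abilities of iterated belief revision: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The abilities of a belief revision mechanism describe the doxastic states that
its repeated application can reach. Liberatore determined which of nine
abilities belong to each of ten mechanisms, for consistent revisions of
connected preorders over a finite alphabet of at least two variables. This
article gives a short, self-contained proof of the whole classification. Nine
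of the mechanisms are instances of one formula, and the tenth is a refinement
of one of them. For all ten, being plastic is the same as being learnable and
dogmatic. The hardest part of the classification, the plasticity of severe
revision, therefore needs no proof of its own: severe revision is learnable for
the same reason as natural revision, and dogmatic for the same reason as full
meet revision.
\end{abstract}

\section{Introduction}

The keys are missing. They may be in the coat, in the car, at the office or in
the street, with no place more believed than another. They are not in the
street, says a first clue. They are in the coat or in the car, says a second.
Each clue divides the most believed situations in two. Clues like these build a
ranking out of ignorance.

Then a neighbor reports seeing the keys in the street. The least believed
situation becomes the most. Some revision mechanisms keep the rest of the
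ranking after such a surprise. Others drop it: the street comes first, and all
other places tie.

Building a ranking and dropping it explain most of what a revision can do.
Liberatore~\cite{Lib25} formalized what a revision can do as its
\emph{abilities}. A revision is learnable if it reaches every state from
ignorance. It is dogmatic if it reaches every two-level state from everywhere.
It is plastic if it reaches every state but ignorance from everywhere. His main
result settles these and six other abilities for ten revisions, over a finite
alphabet of at least two variables. The proof goes revision by revision,
through thirty-six theorems and fourteen lemmas. It appears to be the only
proof so far, although the learnability of natural and lexicographic revision
was already known~\cite{Lib23,Lib24}.

Seven short lemmas suffice, because of three simplifications.

First, the revisions are written by a single formula: some models are lifted to
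the top, and the others are merged down to a certain depth. Calculations are
done on this formula, not on each revision. Its two parameters are a formal
version of the two dimensions that Liberatore calls contingent and
epiphanic~\cite{Lib25}. It is close to his earlier reductions of revisions to
lexicographic revision, refinement and severe antiwithdrawal~\cite{Lib23}.

Second, plasticity is never proved directly. Learning a state from ignorance
passes through a two-level state. A dogmatic revision can get there from
everywhere, and carry on learning. What remains is learnability, which is a
one-step induction, and dogmatism, which has one proof for all seven revisions
that possess it.

Third, the negative results share their causes. One remark on the first class
shows that nine revisions cannot return to ignorance. One invariant on the last
class shows that three can neither learn every state nor reverse every state.

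The sequences of revisions behind the positive results are taken
from~\cite{Lib25}, and are credited where they appear. The contribution is the
decomposition that lets each be checked in a few lines and serve many
revisions. No earlier result is assumed.

Section~\ref{section-revisions} defines the revisions and
Section~\ref{section-abilities} the abilities. Section~\ref{section-results}
states the classification and derives it from the lemmas.
Section~\ref{section-conclusions} comments on the proof. The lemmas are proved
in the appendices.

\section{Belief revision}
\label{section-revisions}

The alphabet is finite and has at least two variables. Formulae are identified
with their sets of models. The set of all models is $\true$; it has at least
four elements.

A doxastic state, or \emph{order}, is a partition of the models into a sequence
of non-empty classes $C=[C(0),\ldots,C(\omega)]$, from the most believed to the
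least. The symbol $\omega$ always denotes the last index of the order it is
applied to. Empty sets are deleted from every sequence that defines an order.
The flat order is $\flatorder=[\true]$. The order of a formula is
$C_A=[A,\true\setminus A]$.

A revision turns an order $C$ and a non-empty set $A$ into an order
$C\,\rev(A)$. The least and the greatest index of a class of $C$ that
intersects $A$ are $\imin(A)$ and $\imax(A)$. The most believed models of $A$
are $\min(A)=C(\imin(A))\cap A$. The step from $C$ to $C\,\rev(A)$ is
\emph{single-class} if $A$ is contained in a class of $C$.

Each revision lifts a set $X$ above all other models, retaining the order
within $X$. It merges what remains of the classes from $0$ to some depth $k$.
Depth zero merges nothing.

\begin{definition}
\label{definition-lift}
Lifting a set of models $X$ in $C$ at depth $k$, where $0\leq k\leq\omega$,
gives the order
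\begin{align*}
[\,&C(0)\cap X,\ldots,C(\omega)\cap X,\\
&(C(0)\cup\cdots\cup C(k))\setminus X,\;
C(k+1)\setminus X,\ldots,C(\omega)\setminus X\,].
\end{align*}
\end{definition}

\begin{definition}
\label{definition-revisions}
The following revisions of $C$ by $A$ lift $X$ at depth $k$.
\begin{center}
\upshape
\begin{tabular}{lll}
revision & $X$ & $k$\\
\hline
natural & $\min(A)$ & $0$\\
lexicographic & $A$ & $0$\\
\hline
severe & $\min(A)$ & $\imin(A)$\\
moderate severe & $A$ & $\imin(A)$\\
deep severe & $A$ & $\imax(A)$\\
very radical & $A$ & $\omega$\\
\hline
plain severe & $\min(A)$ & the lesser of $\imin(A)+1$ and $\omega$\\
full meet & $\min(A)$ & $\omega$\\
radical & $A\setminus(C(\omega)\setminus C(0))$ & $\omega$\\
\hline
\end{tabular}
\end{center}
Restrained revision is natural revision followed by the replacement of each
class $K$ with the pair $K\cap A,\ K\setminus A$.
\end{definition}

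Radical revision lifts $A$ if $C$ is flat and $A\setminus C(\omega)$ otherwise.

These are the ten revisions of~\cite{Lib25}. The lists of classes given there
result from substituting $X$ and $k$ in Definition~\ref{definition-lift}, since
$A$ only intersects classes from $\imin(A)$ to $\imax(A)$ and its part in
$C(0)\cup\cdots\cup C(\imin(A))$ is $\min(A)$. Natural, lexicographic and
restrained revision come from~\cite{Spo88,Bou96,Nay94,BM06}. Full meet revision
goes back to~\cite{AGM85}. Deep severe revision is due to
Liberatore~\cite{Lib25}. The other five are in the catalogue of
Rott~\cite{Rot09}.

\section{Abilities}
\label{section-abilities}

Abilities are properties of reachability. For a fixed revision, $C\reach G$
means that some finite sequence of revisions, possibly empty, turns $C$ into
$G$. The nine abilities of~\cite{Lib25} follow, with $C$ ranging over all
orders.

\begin{description}
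\item[fully plastic:] $C\reach G$ for every order $G$;
\item[plastic:] $C\reach G$ for every order $G\neq\flatorder$;
\item[learnable:] $\flatorder\reach G$ for every order $G$;
\item[damascan:] $C\reach[C(\omega),\ldots,C(0)]$;
\item[amnesic:] $C\reach\flatorder$;
\item[dogmatic:] $C\reach C_F$ for every $F$ other than $\emptyset$ and
$\true$;
\item[believer:] for every $F$ other than $\emptyset$ and $\true$, the order
$C$ reaches an order whose first class is $F$;
\item[equating:] for all models $I$ and $J$, the order $C$ reaches an order
where they share a class;
\item[correcting:] for all distinct models $I$ and $J$, the order $C$ reaches
an order where the class of $I$ comes before that of $J$.
\end{description}

As in~\cite{Lib25}, the target $F=\true$ belongs to the amnesic ability rather
than to dogmatic and believer.

Some implications are immediate. Fully plastic implies plastic and amnesic.
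Plastic implies learnable, dogmatic and damascan: their targets are non-flat,
except when the flat order is to reach itself. Dogmatic implies believer.
Believer implies correcting by $F=\{I\}$, and equating by $F=\{I,J\}$; neither
set is $\true$ because there are at least four models.

\section{Results}
\label{section-results}

\subsection{General results}

Three lemmas cut across the revisions. Lemma~\ref{lemma-single} computes the
single-class steps, and shows that all ten revisions turn the flat order into
the order of the revising formula. Lemma~\ref{lemma-plastic} shows that a
revision with this property is plastic if and only if it is learnable and
dogmatic. Lemma~\ref{lemma-first} shows that the nine revisions other than
radical are correcting and not amnesic.

\subsection{The abilities of the revisions}

The following is the classification of~\cite[Section~4.2]{Lib25}, with every
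entry spelled out.

\begin{theorem}
\label{theorem-main}
Over a finite alphabet of at least two variables, and with consistent revising
formulae, the ten revisions have exactly the following abilities.
\begin{center}
\upshape\small
\begin{tabular}{l|c|c|c|c}
 & natural, & very radical, severe, & & \\
 & lexicographic, & moderate severe, & plain severe, & \\
 & restrained & deep severe & full meet & radical\\
\hline
fully plastic & no  & no  & no  & no\\
plastic       & no  & yes & no  & no\\
learnable     & yes & yes & no  & no\\
damascan      & yes & yes & no  & no\\
amnesic       & no  & no  & no  & yes\\
dogmatic      & no  & yes & yes & yes\\
believer      & no  & yes & yes & yes\\
equating      & no  & yes & yes & yes\\
correcting    & yes & yes & yes & yes
\end{tabular}
\end{center}
For every revision but very radical, single-class steps suffice for all of its
abilities.
\end{theorem}

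\begin{proof}
The revisions in the first two columns are learnable by
Lemma~\ref{lemma-learnable}. Those in the last three are dogmatic by
Lemma~\ref{lemma-dogmatic}, hence believer, equating and correcting. Those in
the second column are both, hence plastic by Lemma~\ref{lemma-plastic}, hence
damascan.

The revisions in the first column are correcting by Lemma~\ref{lemma-first}.
They are damascan and not equating by Lemma~\ref{lemma-zero}. They are
therefore not believer, dogmatic or plastic. Those in the last two columns are
neither learnable nor damascan by Lemma~\ref{lemma-three}, and therefore not
plastic.

The amnesic row is given by Lemma~\ref{lemma-first} and
Lemma~\ref{lemma-dogmatic}. No column is both plastic and amnesic, so none is
fully plastic.

All steps employed for the positive entries are single-class, except the very
radical steps in Lemma~\ref{lemma-learnable}.
\end{proof}

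One entry calls for a comment. The statement of Theorem~23 in~\cite{Lib25}
calls full meet revision amnesic, but its proof is about equating, and the
summary in Section~4.2 of that article lists full meet revision as not amnesic.
The table agrees with the summary.

\section{Conclusions}
\label{section-conclusions}

The classification largely depends on two kinds of news. A formula within the
first class brings no surprise. If revising by it only splits that class, the
revision is learnable. A formula within the last class brings the greatest
surprise. If revising by it erases all other distinctions, the revision is
dogmatic. Natural revision does the first, full meet revision the second.
Severe revision merges as deep as the surprise goes, and so does both. This is
why it is plastic.

Lemma~\ref{lemma-plastic} is not tied to the ten revisions. It applies to every
mechanism that turns the flat order into the order of the revising formula, and
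splits the question of its plasticity into two smaller ones.

The proof establishes that certain sequences exist. It does not find the
shortest ones. The question of how many revisions a change requires, raised
in~\cite{Lib25}, is not addressed here.

\appendix

\section{General results}

When the new information lies in one class, all its models are minimal. Apart
from radical revision, the revisions then differ only in depth.

\begin{lemma}
\label{lemma-single}
Let $\emptyset\neq A\subseteq C(i)$. For the nine revisions other than radical,
and for radical revision if $C$ is flat,
\begin{equation}
\label{single}
C\,\rev(A)=[A,\;(C(0)\cup\cdots\cup C(k))\setminus A,\;
C(k+1)\setminus A,\ldots,C(\omega)\setminus A].
\end{equation}
Here $k=0$ for natural, lexicographic and restrained revision; $k=i$ for
severe, moderate severe and deep severe revision; and $i\leq k\leq\omega$ for
the other four. In particular, $\flatorder\,\rev(A)=C_A$ for all ten.
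\end{lemma}

\begin{proof}
The assumption gives $\min(A)=A$ and $\imin(A)=\imax(A)=i$.
Definition~\ref{definition-revisions} then gives $X=A$ and the stated depths.
The only non-empty intersection of $A$ with a class is $A$ itself, so that
Definition~\ref{definition-lift} becomes~(\ref{single}). The final replacement
of restrained revision changes nothing, since every class of~(\ref{single}) is
either $A$ or disjoint from $A$.
\end{proof}

Amnesic and learnable imply fully plastic, by way of the flat
order~\cite{Lib25}. Plasticity does not require going back that far. Joining
the learning sequence right after it leaves the flat order is enough.

\begin{lemma}
\label{lemma-plastic}
A revision such that $\flatorder\,\rev(A)=C_A$ for every non-empty $A$ is
plastic if and only if it is learnable and dogmatic.
\end{lemma}

\begin{proof}
Plastic implies the other two by Section~\ref{section-abilities}. Conversely,
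let $C$ be an order and $G$ a non-flat order. Learnability gives a sequence of
steps from $\flatorder$ to $G$. The first non-flat order along it results from
revising $\flatorder$, and is therefore a two-class order $C_F$. The rest of
the sequence shows $C_F\reach G$. Dogmatism gives $C\reach C_F$.
\end{proof}

Most revisions draw the new first class from a single old class. It cannot hold
all models unless that class did.

\begin{lemma}
\label{lemma-first}
The nine revisions other than radical are correcting and not amnesic.
\end{lemma}

\begin{proof}
Whether $A$ or $\min(A)$ is lifted, the first class of $C\,\rev(A)$ is
$\min(A)$; restrained revision does not split it. Revising by $\{I\}$ thus
places $I$ before all other models. If $C$ is not flat, then
$\min(A)\subseteq C(\imin(A))\neq\true$, and $C\,\rev(A)$ is not flat either.
A non-flat order never reaches $\flatorder$.
\end{proof}

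\section{Learnable revisions}

Learning is best seen backwards. Merge two adjacent classes of the target, and
find a revision that separates them again.

\begin{lemma}
\label{lemma-learnable}
Natural, lexicographic, restrained, severe, moderate severe, deep severe and
very radical revision are learnable.
\end{lemma}

\begin{proof}
By induction on the number of classes, it suffices to obtain each non-flat
order $G$ in one step from an order with one class fewer.

For the first six revisions, revise $[G(0)\cup G(1),G(2),\ldots,G(\omega)]$ by
$G(0)$. Lemma~\ref{lemma-single} applies with $k=i=0$, and~(\ref{single}) is
$G$.

For very radical revision, revise
$[G(0),\ldots,G(\omega-2),G(\omega-1)\cup G(\omega)]$ by
$\true\setminus G(\omega)$. The lifted classes are $G(0),\ldots,G(\omega-1)$,
and what remains is $G(\omega)$.
\end{proof}

Unfolded, this induction produces the nested formulae used for severe and very
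radical revision in~\cite[Lemmas~7 and~8]{Lib25}.

\section{Dogmatic revisions}

A revision that merges at least as deep as the new information forgets the old
order when that information lies in the last class. Three such revisions lead
to any two-class order. This route is the one followed for plain severe
revision in~\cite[Theorem~35]{Lib25}.

\begin{lemma}
\label{lemma-dogmatic}
Severe, moderate severe, deep severe, very radical, plain severe, full meet and
radical revision are dogmatic. Radical revision is amnesic.
\end{lemma}

\begin{proof}
All seven revisions obey the rule
\begin{equation}
\label{last}
C\reach C_A\qquad\text{if }\emptyset\neq A\subseteq C(\omega).
\end{equation}
For the first six, Lemma~\ref{lemma-single} applies with $k=i=\omega$,
and~(\ref{single}) is $C_A$. Radical revision of a non-flat $C$ by such an $A$
lifts $X=\emptyset$ at depth $\omega$, which gives $\flatorder$. It is
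therefore amnesic, and it obeys~(\ref{last}) because $\flatorder\,\rev(A)=C_A$.

Given $F$ other than $\emptyset$ and $\true$, choose $I\in C(\omega)$ and
$J\notin F$. Then
\[
C\reach C_{\{I\}}\reach C_{\{J\}}\reach C_F.
\]
The middle arrow is trivial if $I=J$. Apart from this case, each arrow is an
instance of~(\ref{last}): the sets $\{I\}$, $\{J\}$ and $F$ are contained in
the last classes $C(\omega)$, $\true\setminus\{I\}$ and $\true\setminus\{J\}$,
respectively.
\end{proof}

Very radical revision by $\{J\}$ gives $C_{\{J\}}$ from every order. Its
sequences to a non-flat target may start there, and are then independent of the
initial order, as in~\cite[Lemma~7]{Lib25}.

\section{Natural, lexicographic and restrained revision}

At depth zero, classes can be moved but never joined. Both arguments are
from~\cite[Theorems~2 and~7]{Lib25}.

\begin{lemma}
\label{lemma-zero}
Natural, lexicographic and restrained revision are damascan and not equating.
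\end{lemma}

\begin{proof}
By~(\ref{single}) with $k=0$, revising by a whole class moves it to the front
and changes nothing else. Revising by the original classes
$C(0),\ldots,C(\omega)$ in turn reverses $C$.

By Definition~\ref{definition-lift} with $k=0$, every class of $C\,\rev(A)$ is
contained in a class of $C$, whatever $A$ is; restrained revision only splits
these classes further. Two models that start in different classes never come to
share one.
\end{proof}

\section{Plain severe, full meet and radical revision}

These revisions cannot take a model out of the last class without falling to
two classes or fewer, and they never recover from that. The idea is
in~\cite[Theorems~20 and~36]{Lib25}. Read backwards from the target, it settles
two abilities for three revisions.

\begin{lemma}
\label{lemma-three}
Plain severe, full meet and radical revision are neither learnable nor
damascan.
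\end{lemma}

\begin{proof}
The proof rests on an invariant.
\begin{quote}
If $C\reach G$ and $G$ has at least three classes, then so does $C$, and the
last class of $C$ is contained in the last class of $G$.
\end{quote}
By induction from the end of the sequence, it suffices to check a single step
$G=C\,\rev(A)$. Indexes refer to $C$.

Plain severe and full meet revision lift $\min(A)$, which becomes one class. A
third class in $G$ requires $k<\omega$. The revision is then plain severe, and
$\imin(A)+1<\omega$. Hence $\omega\geq2$, and $C(\omega)$ is disjoint from
$\min(A)$. It is the last class of $G$.

Radical revision gives the intersections of $X$ with the classes of $C$,
followed by $\true\setminus X$. A third class in $G$ requires $X$ to intersect
two classes of $C$. Then $C$ is not flat, and $X$ is disjoint from $C(\omega)$.
Hence $C(\omega)$ is a third class of $C$, and is contained in
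$\true\setminus X$, the last class of $G$.

This proves the invariant. An order of three classes exists, as there are at
least four models. It is not reachable from $\flatorder$, which has one class.
It is not reachable from its own reverse, since their last classes are
disjoint.
\end{proof}

\end{document}
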